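# Signed Bonuses: The Minimax Sample Complexity of Policy Finetuning Between Offline and Online RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In policy finetuning, a learner interacts with an episodic Markov decision process (MDP) and may also run a given reference policy $\mu$. The optimal sample complexity is known when $\mu$ covers an optimal policy everywhere, and when it covers it nowhere. This paper determines it for the cases in between.

Consider an MDP with $S$ states, $A$ actions and horizon $H$, in which $\mu$ has concentrability $c_h(s)\in[2,\infty]$ at step $h$ and state $s$. We show that
$$\widetilde\Theta\Big(\varepsilon^{-2}\sum_{h,s}(H-h+1)^2\min\{c_h(s),A\}\Big)$$
episodes are necessary and sufficient to learn an $\varepsilon$-optimal policy, where the sum omits the last $\Theta(\varepsilon)$ steps. There is no burn-in cost. The bound is attained by value iteration with a bonus whose sign varies from state to state. When $\mu$ has concentrability $C$ only up to step $h_\star$, the rate is $\widetilde\Theta\big((H^2h_\star S\min\{C,A\}+(H-h_\star)^3SA)/\varepsilon^2\big)$. This settles the hybrid setting of Xie et al. (2021).

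We then show that the leading term survives a much weaker assumption. In particular, suppose $\mu$ has concentrability $C$ on each of $m$ consecutive stages, so that its overall coefficient can be $C^m$. For small $\varepsilon$, the minimax rate is $\widetilde\Theta(H^3S\min\{mC,A\}/\varepsilon^2)$.

## 1 Introduction

Reinforcement learning (RL) often starts from an existing policy. Xie, Jiang, Wang, Xiong and Bai [1] formalized this as *policy finetuning*, in order to connect offline RL, where pessimism is optimal, with online RL, where optimism is. They proved that if the reference policy covers an optimal policy at every step, then the better of the two pure approaches is minimax optimal.

A real connection is therefore needed when the reference policy is only partly good. For a reference with concentrability $C$ up to step $h_\star$, they gave a hybrid algorithm that uses
$$\widetilde O\Big(\frac{H^2h_\star SC+(H-h_\star)^3SA\,C^2}{\varepsilon^2}\Big)$$
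episodes when $\varepsilon\le\min\{h_\star^{-2.5},C/S\}$. This can be worse than ignoring the reference altogether. To our knowledge, the optimal rate has remained unknown even for this simplest pattern of partial coverage. We ask the general question:

> *If a reference policy is reliable in some parts of a task and not in others, exactly how much does it save?*

Our contributions are the following.

- **One algorithm for offline RL, online RL and the cases between (Section 3).** Signed-VI is optimistic on a chosen set of state-action pairs and pessimistic elsewhere. At each state it pays the cheaper of the offline and online prices, with no cross term and no restriction on the accuracy. Its two extreme cases recover the burn-in-free rates for offline RL [3] and online RL [5].

- **A matching lower bound for every pattern of coverage (Section 4).** The two bounds also give the trade-off between reference episodes and adaptive episodes. In the setting of [1], the factor $C^2$ disappears entirely, and neither $h_\star$ nor $C$ needs to be known.

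- **Concentrability adds across stages (Section 5).** A policy, unlike a dataset, can be started from states that the learner reaches by itself. We show that it is enough for *some* way of doing so to cover the optimal policy. Hence $m$ stages with coefficient $C$ cost $\min\{mC,A\}$ rather than $\min\{C^m,A\}$, and this is tight.

### 1.1 Related work

**Sharp rates in offline and online RL.** Offline RL under single-policy concentrability was studied in [2]. The rate $H^3SC/\varepsilon^2$ was obtained in [1] for small $\varepsilon$ and in [3] for all $\varepsilon$. The online rate $H^3SA/\varepsilon^2$ was obtained in [4] for small $\varepsilon$ and in [5] for all $\varepsilon$.

**Hybrid RL.** The closest later work is by Li et al. [6]. They allow a fraction $\sigma$ of the optimal occupancy to be uncovered, at an online cost of $\widetilde O(H^3SA\min\{H\sigma,1\}/\varepsilon^2)$. One fully uncovered step makes this the cost of learning from scratch. Tan and Xu [8] and Tan, Fan and Wei [9] split the state-action space into offline and online parts, but measure coverage of all policies on the offline part. Wagenmaker and Pacchiano [7] and Huang et al. [10] give guarantees in terms of other coverage coefficients. None of these bounds gives the rates above.

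**Techniques.** We use the sample splitting of [3], and the doubling batches and union bound over update schedules of [5]. Optimism through the best of several batch means appears for bandits in [11]. Our analysis includes a multiscale form of the reference-advantage decomposition [12, 1], and our first hard instance adapts that of [1]. Section 5 uses inverse-count exploration [13, 14]. Its assumption combines the existential viewpoint of coverability [15] with the roll-in and roll-out schemes of imitation learning [16].

## 2 Preliminaries

**Markov decision processes.** An episode starts from a random state and lasts $H$ steps. Playing the *triple* $x=(h,s,a)$ produces an *outcome* $(r,s')\in[0,1]\times\mathcal S$ from an unknown law. Expectation and variance under that law are written $\mathbb E_x$ and $\mathrm{Var}_x$. For a policy $\pi$, let $d^\pi(x)$ be the probability of playing $x$ and $J(\pi)$ the expected total reward. Let $J^\star=\max_\pi J(\pi)$.

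**Notation.** The remaining horizon at $x=(h,s,a)$ is $H_x=H_h=H-h+1$. Throughout, $A\ge2$, $\varepsilon\in(0,H]$ and $\mathcal X_\varepsilon=\{x:H_x\ge\varepsilon\}$. A tilde hides polylogarithmic factors in $H,S,A,1/\varepsilon$ and the number of episodes.

### 2.1 Policy finetuning

The learner knows $\mu$, plays episodes, and outputs a Markov policy $\hat\pi$. Its *risk* is $J^\star-\mathbb EJ(\hat\pi)$. The *sample complexity* of a class of problems is the least number of episodes with which some learner has risk at most $\varepsilon$ on the whole class. Repetition and Monte Carlo validation turn this into a high-probability guarantee at logarithmic cost.

We also consider two separate budgets: $n_{\rm off}$ episodes played by $\mu$, and $n_{\rm on}$ episodes played freely, where $n_{\rm off}\ge n_{\rm on}\ge2$. Up to a factor of two, a single budget is the case $n_{\rm off}=n_{\rm on}$.

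**Assumption 1 (Concentrability profile).** For given numbers $c_h(s)\in[1,\infty]$, some deterministic optimal policy $\pi_\star$ satisfies
$$d^{\pi_\star}(h,s,a)\le c_h(s)\,d^\mu(h,s,a)\qquad\text{whenever }c_h(s)<\infty .$$

A constant profile is single-policy concentrability, and $c\equiv\infty$ is online RL. The *$h_\star$-partial concentrability* of [1] has $c_h=C$ for $h\le h_\star$ and $c_h=\infty$ afterwards. Our results are stated in terms of
$$\Gamma_\varepsilon=\sum_{h:H_h\ge\varepsilon}H_h^2\sum_s\min\Big\{\frac{c_h(s)}{n_{\rm off}},\frac A{n_{\rm on}}\Big\},\qquad \Phi_\varepsilon=\sum_{h:H_h\ge\varepsilon}H_h^2\sum_s\min\{c_h(s),A\}.$$

## 3 Sharp hybrid learning via signed bonuses

**Algorithm description.** The learner chooses a set $U\subseteq\mathcal X_\varepsilon$ of triples to explore, and relies on $\mu$ for the rest. It plays $2n$ reference episodes and $K$ adaptive ones. For a sufficiently large absolute constant $\alpha$, set
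$$\iota=\alpha\log\frac{2H^2SAK}{\varepsilon},\quad g=\lceil20\iota\rceil,\quad q=\lceil\log_2H\rceil,\quad \lambda_h=256\,\iota(q+1)\Big(\frac{H_h^2}\varepsilon+H_h\Big).$$
Each triple $x$ holds a *batch* made of $g$ groups of $N(x)$ outcomes. For a function $Y(r,s')$, let $\mathbb M_xY$ be the largest of the $g$ group averages of $Y$.

**Algorithm 1 (Signed-VI).**

1. Play $2n$ episodes of $\mu$. Let $\tilde N(x)$ count the visits to $x$ in the first $n$ of them. Set $N(x)=N_0(x):=\max\{1,\lfloor\tilde N(x)/(4g)\rfloor\}$.
2. If $\tilde N(x)\ge4g$, fill the batch of $x$ with its first $gN_0(x)$ outcomes from the last $n$ episodes. Otherwise, or if there are too few, fill it with a fixed dummy outcome.
3. For $k=1,\dots,K$:
   - Starting from $V_{H+1}=0$, compute
   $$Q(x)=\mathbb M_x[r+V_{h+1}(s')]\pm\frac{\lambda_h}{N(x)},\qquad V_h(s)=\mathrm{clip}_{[0,H_h]}\max_aQ(h,s,a),\tag{1}$$
   with sign $+$ if $x\in U$ and $-$ otherwise.
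   - Play the greedy policy $\pi_k$ of $Q$. *Record* the steps strictly before the first $h$ with $V_h(s_h)=0$.
   - If $2gN(x)$ outcomes have been recorded at $x$ since its batch was formed, make them the new batch and double $N(x)$.
4. Output $\hat\pi=\pi_k$ for a uniformly random $k$.

The following guarantee needs no coverage assumption. It is proved in Appendix B.

**Theorem 1 (Guarantee for Signed-VI).** *There is $\Lambda=\Theta(\iota^4)$ such that, for every MDP, every $\mu$ (possibly history-dependent), all $n,K\ge1$ and every policy $\pi$,*
$$J(\pi)-\mathbb EJ(\hat\pi)\le3\varepsilon+\sum_{x\in\mathcal X_\varepsilon\setminus U}d^\pi(x)\min\Big\{H_x,\frac{\Lambda H_x^2}{\varepsilon\,n\,d^\mu(x)}\Big\}+\frac{\Lambda}{\varepsilon K}\sum_{x\in U}H_x^2 .$$

Now take $n=\lfloor n_{\rm off}/2\rfloor$ and $K=n_{\rm on}$, and let $U$ contain the triples of $\mathcal X_\varepsilon$ with $A/n_{\rm on}\le c_h(s)/n_{\rm off}$. Since $\pi_\star$ uses one action per state, Theorem 1 gives the following.

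**Corollary 2.** *Under Assumption 1, Signed-VI has risk at most $3\varepsilon+3\Lambda\Gamma_\varepsilon/\varepsilon$. In particular, $\widetilde O(\Phi_\varepsilon/\varepsilon^2)$ episodes suffice for risk $4\varepsilon$.*

**The two costs do not interact.** The reference budget pays only for the complement of $U$, and the adaptive budget pays only for $U$. This holds even if the learner must cross covered regions to reach $U$, and even if the two kinds of region alternate along a trajectory. Taking $U=\emptyset$ and $K=1$ gives the offline rate of [3], and taking $U=\mathcal X_\varepsilon$ gives the online rate of [5], in expectation and up to logarithms.

**Proof intuition.** The value functions depend on which batches have been replaced, and hence on all the data. The union bound of [5] handles this at a cost proportional to $HSA$, which would erase the benefit of $\mu$. Two ideas avoid that cost.

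1. We charge the union bound only for replacements that actually occur. Before a batch outside $U$ is replaced, the learner has collected $2g\lambda_h$ of negative bonus there. This pays for the replacement.
2. A replacement with $L$ steps to go affects all earlier values, which can be as large as $H$. We split each value function into dyadic scales, so that this replacement is charged only at scales up to $2L$.

## 4 Lower bound for every concentrability profile

The proofs for this section are in Appendix C.

**Theorem 3 (Lower bound).** *Let $S\ge3$ and let $c\ge2$ be any profile. If $\Gamma_{32\varepsilon}\ge10^4\varepsilon^2$, then every learner has risk at least $\varepsilon$ on some problem satisfying Assumption 1.*

Corollary 2 and Theorem 3 match up to logarithmic factors in the budgets and a constant factor in $\varepsilon$. The choice between offline and online learning found in [1] is thus made separately at each state.

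**Corollary 4 (Partial concentrability).** *Let $S\ge3$, $C\ge2$, $L=H-h_\star\ge1$ and $\varepsilon\le L/128$. The sample complexity under $h_\star$-partial concentrability is*
$$\widetilde\Theta\Big(\frac{H^2h_\star S\min\{C,A\}+L^3SA}{\varepsilon^2}\Big).$$
*The upper bound holds for all $\varepsilon\le H$. It is attained by a learner that is given its budget and $\varepsilon$, but not $h_\star$ or $C$.*

So hybrid learning beats learning from scratch as soon as $C\ll A$ and $L\ll H$. The unexplored suffix costs only what it would cost as a separate MDP.

**What must be known.** Corollary 4 adapts to an unknown suffix. For a general profile, some knowledge of where $\mu$ fails is necessary.

**Proposition 5.** *Let $S=3$, let $H$ be even, and let $\varepsilon\le H/192$. Suppose $c=2$ except at one pair $(h,s)$, where $c=\infty$. If that pair is unknown, risk below $\varepsilon$ requires $\Omega(H^3A/\varepsilon^2)$ episodes.*

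If the pair is known, $\widetilde O((H^3+H^2A)/\varepsilon^2)$ episodes suffice by Corollary 2.

## 5 Finetuning from a stagewise reference policy

Assumption 1 asks $\mu$ both to reach the right states and to propose the right actions there. The learner can take over the first job. Add an action $\mathsf{ask}$, which plays a draw from $\mu_h(\cdot|s)$.

**Assumption 2 (Assisted concentrability).** There are a deterministic optimal policy $\pi_\star$ and an *unknown* policy $\nu$ on $\mathcal A\cup\{\mathsf{ask}\}$ such that
$$d^{\pi_\star}(h,s,a)\le c_h(s)\,d^\nu(h,s,\mathsf{ask})\,\mu_h(a|s)\qquad\text{whenever }c_h(s)<\infty .$$

Assumption 1 is the case in which $\nu$ always asks. Our algorithm first learns where to ask, and then runs Signed-VI with the resulting policy as its reference. The proofs are in Appendix D.

**Theorem 6.** *Let $\bar c=\max_{h,s}\min\{c_h(s),A\}$. Under Assumption 2, risk $4\varepsilon$ is attained with $\widetilde O(\Phi_\varepsilon/\varepsilon^2+\bar cH^4S^2A/\varepsilon)$ episodes.*

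**Errors of the reference need not compound.** Split the horizon into $m$ stages of equal length. Say that $\mu$ is *stagewise $C$-concentrable* if the following holds for some deterministic optimal $\pi_\star$. For each stage, the policy that follows $\pi_\star$ before the stage and $\mu$ during it has occupancy at least $d^{\pi_\star}/C$ within that stage. Data from $\mu$ alone can then have coefficient $C^m$.

**Theorem 7.** *Let $H/m$ be an even integer, $S\ge4$, $C\ge8$ and $\varepsilon\le\min\{2^{-11},1/(HSA)\}$. The sample complexity under stagewise $C$-concentrability is $\widetilde\Theta(H^3S\min\{mC,A\}/\varepsilon^2)$.*

## 6 Conclusion & discussions

Under any concentrability profile, the cost of finetuning is a sum over states of the cheaper of two prices, and a signed bonus attains it. Several questions remain. Our logarithmic factors are not optimized, and our lower bounds require $c\ge2$. The results of Section 5 have a burn-in term, unlike those of Sections 3 and 4. We also do not know whether a similar additive law holds with function approximation.

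## A Technical tools

**Lemma A.1.** *If $Y_1,\dots,Y_N$ are i.i.d. in $[0,B]$, their average is at least $\mathbb EY_1-B/N$ with probability at least $1/20$.*

*Proof.* Let $X=\sum_i(Y_i-\mathbb EY_i)$ and $v=\mathbb EX^2$. If $v\le B^2/2$, Chebyshev's inequality gives $\mathbb P(X\ge-B)\ge1/2$. Otherwise $\mathbb EX^4\le3v^2+B^2v\le5v^2$, and Hölder's inequality gives $(\mathbb E|X|)^2\ge v^3/\mathbb EX^4\ge v/5$. Since $\mathbb EX_+=\mathbb E|X|/2$, Cauchy–Schwarz gives $\mathbb P(X>0)\ge(\mathbb EX_+)^2/v\ge1/20$. ∎

**Lemma A.2.** *Let $X,X'$ be independent $\mathrm{Bin}(n,p)$ variables, and let $N_0=\max\{1,\lfloor X/(4g)\rfloor\}$. Then $\mathbb E[1/N_0]\le8g/(np)$ and $\mathbb P(X\ge4g,\ X'<X/4)\le e^{-2g/3}$.*

*Proof.* The first claim follows from $N_0\ge(X+1)/(8g)$ and $\mathbb E[1/(X+1)]\le1/(np)$. The event in the second claim implies $X-2X'\ge2g$. Now apply Markov's inequality with
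$$\mathbb Ee^{(X-2X')/3}\le\exp\big(np(e^{1/3}+e^{-2/3}-2)\big)\le1.\qquad∎$$

Our lower bounds are built from *cells*. A cell $z$ has arms $1,\dots,A_z$ with $A_z\ge2$, a gap $\tau_z\le1/4$, and a hidden best arm $\theta_z$. The $\theta_z$ are independent. Each equals 1 with probability $1/2$ and is otherwise uniform on $\{2,\dots,A_z\}$.

Each arm has a coin. Its probability of heads is $\frac12+\frac{\tau_z}2$ for arm 1, and $\frac12+\tau_z$ for arm $\theta_z$ if $\theta_z\ne1$. For every other action it is $\frac12$. So any action other than $\theta_z$ is worse by at least $\tau_z/2$.

**Lemma A.3.** *Suppose the learner's observations depend on $\theta$ only through coin flips. Let $M_z$ be the expected number of flips of arms $2,\dots,A_z$ of cell $z$, averaged over $\theta$. If $\tau_z^2M_z\le(A_z-1)/12$, then any randomized guess of $\theta_z$ is wrong with probability at least $1/4$.*

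*Proof.* Let $P_a$ be the joint law of the other hidden arms, the observations and the guess, given $\theta_z=a$. Let $T_a$ count the flips of arm $a$. For $a\ge2$, the chain rule gives
$$\mathrm{KL}(P_1\|P_a)=-\tfrac12\log(1-4\tau_z^2)\,\mathbb E_1T_a\le3\tau_z^2\,\mathbb E_1T_a .$$
Since $\theta_z=1$ with probability $1/2$, we have $\sum_{a\ge2}\mathbb E_1T_a\le2M_z$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_1,P_a)$ over $a\ge2$ is at most $1/2$. If $p=P_1(\text{guess}=1)$, the guess is right with probability at most $\frac p2+\frac12(1-p+\frac12)=\frac34$. ∎

## B Proof of Theorem 1

### B.1 Setup

Until the last paragraph of the proof, we condition on the first $n$ episodes. This fixes $N_0$.

**A table of outcomes.** For each $x$ and each *level* $\ell\ge0$, draw in advance $g$ groups of $2^\ell N_0(x)$ independent outcomes of $x$. If $\tilde N(x)<4g$, level 0 is instead the dummy batch, with group size 1.

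The last $n$ reference episodes read the non-dummy level-0 outcomes in order. Recorded steps read levels $1,2,\dots$ in order. All other outcomes are drawn afresh. This generates the correct law, because whether a step is recorded is decided before its outcome is drawn.

We analyze the *ideal run*, which receives its level-0 batches even if the reference episodes did not exhaust them. Only levels $\ell\le\log_2K$ are ever used in (1), so at most $\iota$ levels per triple.

**Sums over recorded steps.** Let $\mathbb S[f]$ denote the expected sum of $f$ over all recorded steps of all $K$ episodes. Inside $\mathbb S$, the quantities $x$, $N(x)$, $\mathbb M_x$ and $V$ take their current values. Define
$$\Delta_xY=\mathbb M_xY-\mathbb E_xY,\qquad \mathcal B_+=\mathbb S\Big[\mathbf 1\{x\in U\}\frac{\lambda_h}{N(x)}\Big],\qquad \mathcal B_-=\mathbb S\Big[\mathbf 1\{x\notin U\}\frac{\lambda_h}{N(x)}\Big].$$
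The operator $\mathbb M_x$ is monotone, and both $\mathbb M_x$ and $\Delta_x$ are subadditive. A batch with group size $N$ serves at most $2gN$ recorded visits, and exactly that many if it is replaced. Hence
$$\mathcal B_+\le2g\iota\sum_{(h,s,a)\in U}\lambda_h.\tag2$$

**Dyadic scales.** For $-1\le j\le q$, compute $V^{(j)}$ by (1) from the current batches, but force $V_h^{(j)}=0$ whenever $H_h\le2^j$. Thus $V^{(-1)}=V$ and $V^{(q)}=0$. The map $V_{h+1}\mapsto V_h$ in (1) is monotone and 1-Lipschitz in the supremum norm. So $V^{(j)}$ decreases in $j$, and
$$R^j:=V-V^{(j)}\quad\text{satisfies}\quad0\le R^j\le\min\{2^j,V\}.$$
Define the following functions of the outcome:
$$Y_h^j=r\,\mathbf 1\{H_h\le2^j\}+R^j_{h+1}(s'),\qquad D_h^j=Y_h^j-Y_h^{j-1}\quad(j\ge0).$$
Both lie in $[0,2^j]$. We have $Y_h^{-1}=0$ and $Y_h^q=r+V_{h+1}(s')$. Moreover,
$$D_h^j=r\,\mathbf 1\{2^{j-1}<H_h\le2^j\}+V^{(j-1)}_{h+1}(s')-V^{(j)}_{h+1}(s').$$
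Therefore $D_h^j=0$ if $H_h\le2^{j-1}$. Otherwise $D_h^j$ depends only on the batches at steps $h'>h$ with $H_{h'}>2^{j-1}$. The total estimation error is
$$\mathcal E=\sum_{j=0}^q\mathbb S\big[(\Delta_xD_h^j)_+\big]<\infty .$$

### B.2 Some lemmas

**Lemma B.1 (Comparison).** *For every policy $\pi$, in every episode,*
$$\mathbb EV_1(s_1)\ge J(\pi)-\varepsilon-\sum_{x\in\mathcal X_\varepsilon\setminus U}d^\pi(x)\min\Big\{H_h,\frac{2\lambda_h}{N_0(x)}\Big\}-H^2SA\,\iota e^{-\iota}.$$

*Proof.* We may take $\pi$ to be Markov, since some Markov policy has the same occupancies. Let $W_h=0$ if $H_h<\varepsilon$. Otherwise let
$$W_h(s)=\sum_a\pi_h(a|s)\Big(\mathbb E_x[r+W_{h+1}(s')]-\mathbf 1\{x\notin U\}\frac{2\lambda_h}{N_0(x)}\Big)_+\in[0,H_h].$$
These functions do not depend on the table. By Lemma A.1, a given batch violates
$$\Delta_x[r+W_{h+1}(s')]\ge-H_h/N(x)$$
with probability at most $(19/20)^g\le e^{-\iota}$. A dummy batch never violates it. So the inequality holds for all usable batches, except with probability $HSA\,\iota e^{-\iota}$.

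On that event, backward induction gives $V_h\ge W_h$ in every episode. The induction uses the monotonicity of $\mathbb M_x$, together with $\lambda_h\ge H_h$ and $N\ge N_0$. Off the event, $V_1\ge W_1-H$.

Finally, $(y-b)_+\ge y-\min\{H_h,b\}$ for $y\le H_h$, and fewer than $\varepsilon$ steps have $H_h<\varepsilon$. Unrolling $W$ along $\pi$ gives the claim. ∎

**Lemma B.2 (Cost of adaptivity).** *Let $\zeta=(g\iota+1)HSAKe^{-\iota}$. For $0\le j\le q$ and $0<\eta\le2^{-j}$,*
$$\mathbb S\big[(\Delta_xD_h^j)_+\big]\le\eta\,\mathbb S[\mathrm{Var}_xD_h^j]+\frac{2\iota}\eta\,\mathbb S\Big[\frac{\mathbf 1\{H_h>2^{j-1}\}}{N(x)}\Big]+\frac{2g\zeta}\eta .$$

*Proof.* Let $\mathcal X^j=\{x:H_x>2^{j-1}\}$. Other triples contribute nothing to the left side. A *schedule* is a set $\omega\subseteq\mathcal X^j\times[K]$, where $(x,k)\in\omega$ means that $x$ moves up one level after episode $k$.

Fix $\omega$. Let $D_h^{\omega,k}$ be the function $D_h^j$ computed from the levels that $\omega$ prescribes in episode $k$. It depends only on the table at steps after $h$.

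Consider a group $G$ of size $N_G$, belonging to $x\in\mathcal X^j$ at a level at most $\log_2K$. Write $\hat{\mathbb E}_G$ for its average, and put
$$Z_G(\omega)=\max_{k\le K}\Big(\eta N_G\big[(\hat{\mathbb E}_G-\mathbb E_x)D_h^{\omega,k}-\eta\,\mathrm{Var}_xD_h^{\omega,k}\big]-\iota\Big)_+ .$$
For a fixed function $D\in[0,2^j]$, the inequality $e^u\le1+u+u^2$ for $u\le1$ gives
$$\mathbb E_xe^{\eta(D-\mathbb E_xD)}\le e^{\eta^2\mathrm{Var}_xD}.$$
So, conditionally on the table at later steps, $e^{Z_G(\omega)}$ has mean at most $1+Ke^{-\iota}$. For a dummy group $Z_G=0$, because $N_G=1$ and $\eta2^j\le\iota$.

The groups at one step are conditionally independent, and there are at most $g\iota HSA$ groups in all. Integrating out steps $1,2,\dots,H$ in that order gives
$$\mathbb E\exp\sum_GZ_G(\omega)\le\exp(g\iota HSAKe^{-\iota}).$$
Also $\sum_\omega e^{-\iota|\omega|}\le(1+e^{-\iota})^{HSAK}$. Hence
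$$\mathbb E\sum_\omega\exp\Big(\sum_GZ_G(\omega)-\iota|\omega|\Big)\le e^\zeta .$$
Keep only the term of the schedule $\omega^*$ that actually occurs. Jensen's inequality gives
$$\mathbb E\sum_GZ_G(\omega^*)\le\iota\,\mathbb E|\omega^*|+\zeta.\tag3$$

At a recorded visit to $x\in\mathcal X^j$, the definition of $Z_G$ gives
$$(\Delta_xD_h^j)_+\le\eta\,\mathrm{Var}_xD_h^j+\frac1{\eta N(x)}\Big(\iota+\sum_{G\text{ in the current batch}}Z_G(\omega^*)\Big).$$
Each batch serves at most $2gN(x)$ recorded visits. So the terms involving $Z_G$ sum to at most $\frac{2g}\eta\sum_GZ_G(\omega^*)$. Each replacement takes exactly $2gN(x)$ recorded visits, so
$$2g\,\mathbb E|\omega^*|\le\mathbb S\big[\mathbf 1\{x\in\mathcal X^j\}/N(x)\big].$$
Combining these bounds with (3) proves the lemma. ∎

**Lemma B.3 (Total variance at each scale).** *For $0\le j\le q$,*
$$\mathbb S[\mathrm{Var}_xD_h^j]\le5\cdot4^jK+6\cdot2^j(\mathcal E+\mathcal B_+).$$

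*Proof.* At a recorded step, let
$$\xi=\sum_{i=0}^q(\Delta_xD_h^i)_++\mathbf 1\{x\in U\}\frac{\lambda_h}{N(x)},$$
so that $\mathbb S[\xi]=\mathcal E+\mathcal B_+$. We claim that
$$R_h^j(s_h)\le\mathbb E_xY_h^j+\xi.\tag4$$

If $H_h\le2^j$, then $R_h^j=V_h$ and $Y_h^j=r+V_{h+1}(s')$. At a recorded step $V_h(s_h)>0$, so
$$V_h(s_h)\le Q(x)\le\mathbb M_xY_h^j+\mathbf 1\{x\in U\}\lambda_h/N(x).$$
If $H_h>2^j$, let $Q^{(j)}\le Q$ be the action values that define $V^{(j)}$. The action played is greedy for $Q$, and clipping is monotone and 1-Lipschitz. So
$$R_h^j(s_h)\le Q(x)-Q^{(j)}(x)\le\mathbb M_xY_h^j .$$
In both cases, (4) follows from $\Delta_xY_h^j\le\sum_{i\le j}\Delta_xD_h^i$.

By (4), $R_h^j(s_h)^2-(\mathbb E_xY_h^j)^2\le2^{j+1}\xi$. Also $(Y_h^j)^2\le R_{h+1}^j(s')^2+2^{j+1}\mathbf 1\{H_h\le2^j\}$. Therefore
$$\mathrm{Var}_xY_h^j\le\mathbb E_x\big[R_{h+1}^j(s')^2\big]-R_h^j(s_h)^2+2^{j+1}\mathbf 1\{H_h\le2^j\}+2^{j+1}\xi .$$
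At the first unrecorded step, which may be $H+1$, we have $V=0$ and hence $R^j=0$. So the first two terms telescope in expectation to at most zero. The indicator equals one on at most $2^j$ steps of an episode. Thus
$$\mathbb S[\mathrm{Var}_xY_h^j]\le2\cdot4^jK+2^{j+1}(\mathcal E+\mathcal B_+).$$
This bound is trivially true for $j=-1$ too. Conclude with $\mathrm{Var}_xD_h^j\le2\mathrm{Var}_xY_h^j+2\mathrm{Var}_xY_h^{j-1}$. ∎

### B.3 Proof of the main theorem

Choose $1/\eta_j=12(q+1)(4^j/\varepsilon+2^j)$. Summing two geometric series gives
$$\sum_{j\ge0:\,2^{j-1}<H_h}\frac{2\iota}{\eta_j}\le24\iota(q+1)\Big(\frac{16H_h^2}{3\varepsilon}+4H_h\Big)\le\frac{\lambda_h}2 .$$
Apply Lemma B.2 with $\eta=\eta_j$, insert Lemma B.3, and sum over $j$:
$$\mathcal E\le\tfrac5{12}\varepsilon K+\tfrac12(\mathcal E+\mathcal B_+)+\tfrac12(\mathcal B_++\mathcal B_-)+g\zeta\lambda_1 .$$
The last term is $O(\iota^5H^3SAKe^{-\iota}/\varepsilon)$, which is at most $\varepsilon/12$ when $\alpha$ is large. Hence
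$$\mathcal E\le\varepsilon K+2\mathcal B_++\mathcal B_-.\tag5$$

Along the recorded steps of an episode, the terms $V_h(s_h)-r_h-V_{h+1}(s_{h+1})$ sum to $V_1(s_1)$ minus the recorded rewards. The unrecorded rewards are nonnegative. Write $V^k$ for the value function in episode $k$. Using $V_h(s_h)\le Q(x)$, subadditivity and (5), we obtain
$$\sum_{k=1}^K\mathbb E\big[V_1^k(s_1)-J(\pi_k)\big]\le\mathbb S\big[V_h(s_h)-\mathbb E_xY_h^q\big]\le\mathcal E+\mathcal B_+-\mathcal B_-\le\varepsilon K+3\mathcal B_+ .$$

Divide by $K$, and apply (2) and Lemma B.1. Then average over the first $n$ episodes. By Lemma A.2 and Jensen's inequality,
$$\mathbb E\min\Big\{H_h,\frac{2\lambda_h}{N_0(x)}\Big\}\le\min\Big\{H_h,\frac{16g\lambda_h}{nd^\mu(x)}\Big\}.$$
By the same lemma, the real and ideal runs differ with probability at most $HSAe^{-2g/3}$. The two failure events together cost at most $H^2SA(\iota e^{-\iota}+e^{-2g/3})\le\varepsilon$. Finally, $\lambda_h=O(\iota^2H_h^2/\varepsilon)$ on $\mathcal X_\varepsilon$. This proves the theorem with $\Lambda=\Theta(\iota^4)$. ∎

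## C Proofs for Section 4

### C.1 Proof of Theorem 3

**Construction of hard instances.** For $z=(h,s)$, write $c_z=c_h(s)$, $H_z=H_h$ and $\kappa_z=\min\{c_z/n_{\rm off},A/n_{\rm on}\}$. At each step, call the two states with the smallest $\kappa_z$ *good* and *bad*. Good leads to good and pays 1. Bad leads to bad and pays 0.

The other states with $H_z\ge32\varepsilon$ are cells, with
$$A_z=\min\{\lfloor c_z\rfloor,A\},\qquad\tau_z=\frac{8\varepsilon}{H_z},\qquad p_z=\frac{H_z^2\kappa_z}Z,\qquad Z=\sum_{\text{cells }z}H_z^2\kappa_z\ge\frac{\Gamma_{32\varepsilon}}3 .$$

Let $p_h=\sum_sp_{(h,s)}$. Until a coin is flipped, the state at step $h$ is the cell $(h,s)$ with probability $p_{(h,s)}/p_h$. There, the coin of the chosen action is flipped with probability $p_h/\sum_{h'\ge h}p_{h'}$. Heads pays 1 and leads to good. Tails pays 0 and leads to bad. Steps before the flip pay 0. Under every policy, the flip occurs at $z$ with probability $p_z$, and heads is then worth $H_z$.

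**The reference policy.** At a cell, $\mu$ puts mass $1/c_z$ on each of the arms $2,\dots,A_z$. The remaining mass, which is at least $1/c_z$, goes to arm 1. The optimal policy plays $\theta_z$, so Assumption 1 holds at cells.

At good and bad states, both policies play action 1. Every coin has probability of heads in $[1/2,3/4]$, so the occupancy ratio there is at most 2.

**Bounding the risk.** We have $A_z-1\ge\min\{c_z,A\}/3$ and $n_{\rm on}\le n_{\rm off}$. Hence
$$\frac{M_z}{A_z-1}\le p_z\Big(\frac{n_{\rm off}}{c_z}+\frac{n_{\rm on}}{A_z-1}\Big)\le\frac{4p_z}{\kappa_z}=\frac{4H_z^2}Z .$$
It follows that $\tau_z^2M_z/(A_z-1)\le256\varepsilon^2/Z\le1/12$. By Lemma A.3, the risk averaged over $\theta$ is at least
$$\sum_zp_zH_z\cdot\frac{\tau_z}2\cdot\frac14=\varepsilon.\qquad∎$$

### C.2 Proof of Corollary 4

Since $64\varepsilon\le L/2$, the quantity $\Phi_{64\varepsilon}$ has order $H^2h_\star S\min\{C,A\}+L^3SA$. Theorem 3, with accuracy $2\varepsilon$ and equal budgets, gives the lower bound.

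For the upper bound, run Signed-VI with $U_j=\{x\in\mathcal X_\varepsilon:H_x\le2^j\}$ for each $j=0,\dots,q$. Give the runs equal budgets, each with $n=K$. By Theorem 1, two of the runs reach risk $4\varepsilon$ at the following costs.

- The run with $L\le2^j<2L$ needs $\widetilde O((H^2h_\star SC+L^3SA)/\varepsilon^2)$ episodes.
- The run with $j=q$ needs $\widetilde O(H^3SA/\varepsilon^2)$ episodes, and $H^3=O(H^2h_\star+L^3)$.

Evaluate each output on $O(H^2\log(q+2)/\varepsilon^2)$ episodes and keep the best. By Hoeffding's inequality, this selection loses at most $\varepsilon$ in expectation. Rescaling $\varepsilon$ completes the proof. ∎

### C.3 Proof of Proposition 5

The initial state is uniform on three states: *main*, *good* and *bad*. The last two are absorbing. The only reward is 1 per step at good during the last $H/2$ steps.

At main, each action other than 1 at a step $h\le H/2$ flips its own coin, and leads to good on heads and to bad on tails. Action 1 stays at main until step $H/2$, where it flips a coin in the same way. Regard all these coins as one cell, with $A_z-1=(A-1)H/2$ and $\tau_z=48\varepsilon/H$. Arm 1 is the coin of action 1.

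Let $\mu$ always play action 1. The good and bad states have mass in $[1/3,2/3]$ under every policy. So the occupancy ratio is at most 2, except at the one pair where $\pi_\star$ departs from action 1.

The output policy induces a random guess of the best arm. Each episode flips at most one coin. So with at most $(A_z-1)/(12\tau_z^2)=\Omega(H^3A/\varepsilon^2)$ episodes, Lemma A.3 gives risk at least $\frac13\cdot\frac H2\cdot\frac{\tau_z}2\cdot\frac14=\varepsilon$. ∎

## D Proofs for Section 5

### D.1 Learning where to ask

In this subsection, triples may use the action $\mathsf{ask}$, and $\iota$ is defined with $K=n$.

**Lemma D.1.** *Let $w_x\ge0$, $t_x\ge\iota$ and $B\ge H\max_xw_x/t_x$. In $n$ episodes, one can find a mixture $\bar\nu$ of policies such that*
$$\mathbb E\max_\nu\sum_x\frac{d^\nu(x)\,w_x}{nd^{\bar\nu}(x)+t_x}=\widetilde O\Big(\frac{\sum_xw_x+BH^2S^2A}n\Big).$$

*Proof.* Let $P$ be the transition kernel. Let $N_k(x)$ and $\hat P_k$ be the visit counts and the empirical kernel before episode $k$. Set
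$$f_k(x)=\frac{w_x}{N_k(x)+t_x},\qquad b_k(x)=\frac{8BHS\iota}{N_k(x)+1}.$$
In episode $k$, play the greedy policy $\nu_k$ of the recursion $G_{H+1}=0$,
$$G_h(s)=\min\Big\{B,\ \max_a\big[f_k(x)+(1+\tfrac1H)\hat P_kG_{h+1}(x)+b_k(x)\big]\Big\}.$$
Let $\bar\nu$ be the uniform mixture of $\nu_1,\dots,\nu_n$.

Except with probability $1/n$, two families of bounds hold.

- By Bernstein's inequality, $|\hat P_k-P|(s'|x)\le P(s'|x)/(2H)+2H\iota/N_k(x)$ whenever $N_k(x)\ge1$.
- We have $N_{n+1}(x)\le2nd^{\bar\nu}(x)+\iota$. This follows because $\exp\big(N_{k+1}(x)-2\sum_{i\le k}d^{\nu_i}(x)\big)$ is a supermartingale.

The first family implies, for every $G\in[0,B]^{\mathcal S}$,
$$PG\le(1+\tfrac1H)\hat P_kG+b_k\le(1+\tfrac2H)PG+2b_k .$$
This also holds trivially at unvisited triples. Backward induction then gives
$$\max_\nu\langle d^\nu,f_k\rangle\le\mathbb E_{s_1}G_1(s_1)\le e^2\langle d^{\nu_k},f_k+2b_k\rangle .$$
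The second family gives $f_k(x)\ge\frac12w_x/(nd^{\bar\nu}(x)+t_x)$ for every $k$.

Finally, summing over the successive visits to each triple gives
$$\mathbb E\sum_k\langle d^{\nu_k},f_k+2b_k\rangle\le(1+\log n)\sum_x(w_x+16BHS\iota).$$
Average over $k$. The failure event adds at most $B/n$. ∎

### D.2 Proof of Theorem 6

Let $U=\{(h,s,a)\in\mathcal X_\varepsilon:c_h(s)\ge A\}$. For $x=(h,s,\mathsf{ask})$ with $H_h\ge\varepsilon$ and $c_h(s)<A$, put
$$t_x=\Lambda H_h/\varepsilon,\qquad w_x=2c_h(s)H_ht_x.$$
For all other triples, put $w_x=0$ and $t_x=\iota$. Apply Lemma D.1 with $B=2\bar cH^2$. Then run Signed-VI with reference $\bar\nu$ and $K=n$.

In the original MDP, $\bar\nu$ plays $(h,s,a)$ with probability at least $d^{\bar\nu}(h,s,\mathsf{ask})\,\mu_h(a|s)$. By Assumption 2, the first sum in Theorem 1, for $\pi=\pi_\star$, is therefore at most
$$\sum_{x:w_x>0}c_h(s)\,d^\nu(x)\,H_h\min\Big\{1,\frac{t_x}{nd^{\bar\nu}(x)}\Big\}\le\sum_x\frac{d^\nu(x)\,w_x}{nd^{\bar\nu}(x)+t_x}.$$
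Theorem 1 and Lemma D.1 now bound the risk by
$$3\varepsilon+\widetilde O\Big(\frac{\Phi_\varepsilon}{\varepsilon n}+\frac{\bar cH^4S^2A}n\Big).$$
The procedure uses $4n$ episodes in total. ∎

### D.3 Proof of Theorem 7

**Upper bound.** Let $\nu$ choose a stage uniformly at random, follow $\pi_\star$ before it, and ask from then on. Assumption 2 then holds with $c\equiv mC$. For $\varepsilon\le1/(HSA)$, the first term in Theorem 6 dominates.

**Construction of hard instances.** Let $u=1/m$, $v=m/H$, $S'=S-3$ and $\gamma=512\varepsilon\le1/4$. There are good and bad states as in C.1, a *hub*, and $S'$ cells at each even step. Each cell $z=(h,s)$ has
$$A_z=\min\{A,\lfloor mC/4\rfloor\},\qquad\tau_z=\gamma/H_h.$$
Episodes start at the hub and proceed as follows.

- At the hub at an odd step, action 1 pays $1/2$. It leads to a uniformly random cell with probability $u$, and otherwise stays at the hub. Every other action pays $1/2-2v\gamma$ and always leads to a uniformly random cell.
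- At the hub at an even step, every action pays $1/2$ and stays.
- At a cell, the coin of the chosen action is flipped with probability $v$, with the same consequences as in C.1. Otherwise the step pays $1/2$ and returns to the hub.

**The optimal policy.** Measure values relative to a reward of $1/2$ per step. A flip then gains between $0$ and $\gamma$ in expectation. At a cell, $\theta_z$ is optimal, and every other action has optimality gap at least $v\gamma/2$.

At the hub at an odd step, let $F\ge0$ be the optimal value of the hub two steps later. Let $F'\le\gamma$ be the average gain of the best arms at the next step. Action 1 beats the other actions by
$$2v\gamma-(1-u)v(F'-F)\ge v\gamma.$$
So $\pi_\star$ plays $\theta_z$ at cells and action 1 elsewhere.

**The reference policy.** At the hub at odd steps, $\mu$ is uniform on $\{1,2\}$. At a cell, it is uniform on the $A_z$ arms. Elsewhere it plays action 1.

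Suppose $\pi_\star$ starts a stage with mass $y$ at the hub. A stage has $H/(2m)$ even steps, so $\mu$ flips a coin during it with probability at most $1/2$. At the odd steps of the stage, the hub therefore has mass at least $y/2$ under $\mu$, and at most $y$ under $\pi_\star$. The occupancy ratio is then

- at most 4 at the hub;
- at most $4uA_z\le C$ at cells;
- at most 6 at good and bad, since each inflow is at least $yuv/8$ under $\mu$ and at most $3yuv/4$ under $\pi_\star$.

Hence $\mu$ is stagewise $C$-concentrable.

**Bounding the risk.** Fix a Markov policy $\pi$. Let $\sigma$ be its expected number of odd-step hub actions other than 1. Let $\mathrm{err}(\pi)$ be the average of $1-\pi(\theta_z|z)$ over the $HS'/2$ cells. The suboptimality of $\pi$ equals the expected sum of the gaps of its actions.

If $v\sigma\ge1/4$, this sum is at least $\gamma/4$. Otherwise $\pi$ flips a coin with probability at most $uvH/2+v\sigma\le3/4$, so it visits each cell with probability at least $u/(4S')$. In both cases,
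$$J^\star-J(\pi)\ge\frac\gamma{16}\,\mathrm{err}(\pi).$$

With $n$ episodes, $\sum_zM_z\le n$. So at most a quarter of the cells have $M_z>8n/(HS')$. At least half of the cells have $H_h\ge H/4$. At least a quarter of the cells therefore satisfy
$$\tau_z^2M_z\le\frac{128\gamma^2n}{H^3S'}.$$
Lemma A.3 applies to these cells whenever
$$n\le\frac{H^3S'(A_z-1)}{1536\gamma^2}=\Omega\Big(\frac{H^3S\min\{mC,A\}}{\varepsilon^2}\Big).$$
The risk averaged over $\theta$ is then at least $\frac\gamma{16}\cdot\frac14\cdot\frac14=2\varepsilon$. ∎
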